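# On Minimax Generalization Error of Relevant Subtask Learning with Many Small Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In relevant subtask learning, a task-of-interest with few data is supported by supplementary tasks that mix relevant and irrelevant samples. Its generalization error has been analyzed for one large supplementary task. We ask what the supplementary data are worth when they are divided among many small tasks, each with its own irrelevant component, which may lie arbitrarily close to the relevant one. We assume Gaussian components with identity covariance and bounded means, and relevant proportions bounded below. For two components per task we determine the minimax generalization error up to constants, simultaneously in the dimension, the target sample size, the number of tasks $T$ and their common size $m\ge2$. We also treat $K$ components per task, for fixed dimension and task size and with the relevant component in the majority. The supplementary tasks then yield the rate $T^{-1/(K^2+K-1)}$ if $m\ge K$, and no polynomial rate if $m<K$.

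## 1 Introduction

Auxiliary data seldom arrive as one large sample. A measurement database collects many small experiments, and a recommender system holds a few observations on each of many users. Each source may be partly relevant to the problem at hand, and each is contaminated in its own way.

Relevant subtask learning (Kaski & Peltonen, 2007) describes every source as a mixture of the target distribution and an irrelevant one. Yamazaki and Kaski (n.d.) computed the asymptotic generalization error of its maximum likelihood estimator, and showed that it improves on learning from the target data alone. They reduce the problem to one supplementary task and keep the true parameters fixed. With many small tasks, however, the number of unknown parameters grows with the data, as in the problem of Neyman and Scott (1948). Moreover, the most misleading contamination is that which nearly coincides with the target. We therefore ask how the best guaranteed error depends on the way the data are divided into tasks.

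The two extreme divisions have been studied. For one sample of size $N$ from a $K$-component Gaussian mixture, the minimax Wasserstein rate for the mixing measure is $N^{-1/(4K-2)}$ on the line (Heinrich & Kahn, 2018; Wu & Yang, 2020). In dimension $d\le N$ it is $(d/N)^{1/4}+N^{-1/(4K-2)}$ (Doss et al., 2023). With one sample per task the problem becomes mean-shift contamination, where a constant fraction of arbitrary shifts leaves a squared error of order $1/\log N$ (Kotekal & Gao, 2024). Other work on grouped data assumes that each group comes from a single component (Vandermeulen & Scott, 2019), or that most tasks have similar, separated components (Tian et al., 2022).

In this paper we solve the two-component Gaussian problem for all task sizes from two upward. The error contains two terms that have no counterpart in the single-sample rate. For more components we find the exact rate at each fixed task size $m\ge K$.

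## 2 Relevant Subtask Learning with Many Tasks

Let $p(\cdot|\theta)$ be the density of $\mathcal N(\theta,I_d)$. The task-of-interest provides a set $D_0$ of $n$ samples from $p(\cdot|a)$. Supplementary task $t=1,\dots,T$ provides $m$ samples from
$$q_t=c_t\,p(\cdot|a)+(1-c_t)\,p(\cdot|b_t).$$
All samples are independent, and $N=mT$. The parameters are unknown and are restricted only by
$$|a|\le1,\qquad |b_t|\le1,\qquad c_0\le c_t\le1,$$
where $c_0\in(0,1)$ is a known constant. No separation between $a$ and $b_t$ is assumed.

More generally, we allow $q_t=\int p(\cdot|\theta)\,d\mu_t(\theta)$, where $\mu_t$ has at most $K$ atoms, all in the unit ball, and $\mu_t(\{a\})\ge c_0$. The model above is the case $K=2$. Single-task learning uses the mean of $D_0$ and has generalization error $d/(2n)$.

We write $\lesssim$ and $\asymp$ for bounds up to constant factors. The Hermite polynomials $\mathrm{He}_j$ satisfy $E\,\mathrm{He}_j(X-u)=(\theta-u)^j$ for $X\sim\mathcal N(\theta,1)$.

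## 3 Analysis of the Generalization Error

The minimax generalization error is
$$G_K=\inf_{\hat a}\sup_{a,\mu_1,\dots,\mu_T}E\int p(x|a)\ln\frac{p(x|a)}{p(x|\hat a)}\,dx=\inf_{\hat a}\sup\ \tfrac12E|\hat a-a|^2 .$$
Put
$$\eta=\sqrt{\frac dN}+\frac1{(mN)^{1/3}},\qquad
\rho=\begin{cases}N^{-1/3}+(m^2N)^{-1/5},&c_0>1/2,\\ 1,&c_0\le1/2.\end{cases}$$
Our main result is the following.

**Theorem 1** *For all $d,n,T\ge1$ and $m\ge2$, with constants depending only on $c_0$,*
$$G_2\asymp\min\Big\{1,\frac dn,\eta\Big\}+\min\Big\{\frac1n,\rho\Big\}.$$

The two atoms of each task lie on a line through $a$. Intersecting the lines locates $a$ in all directions but one, at the cost of the first term. The second term is the cost of the remaining direction. For $T=n=1$ and $c_0>1/2$, the formula reduces to the square of the two-component rate of Doss et al. (2023). The terms containing $m$ are the price of dividing the data.

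Comparing the formula with $d/n$ gives the following.

**Corollary 1** *Fix $c_0$ and consider a sequence of problems with $m\ge2$ and $d\le n$.*

1. *If $d$ is fixed, then $G_2=o(d/n)$ if and only if $c_0>1/2$ and $N\min\{1,m/n\}^2/n^3\to\infty$.*
2. *If $d\to\infty$, then $G_2=o(d/n)$ if and only if $Nd/n^2\to\infty$ and $mN(d/n)^3\to\infty$.*

With more irrelevant components, a critical task size appears.

**Theorem 2** *Fix $d$, $m$, $K\ge2$ and $c_0>1/2$, on which the constants may depend. If $m\ge K$, then*
$$G_K\asymp\min\{1/n,\ T^{-1/(K^2+K-1)}\}.$$
*If $m<K$, then $G_K\gtrsim\min\{1/n,T^{-\varepsilon}\}$ for every fixed $\varepsilon>0$.*

We prove the upper bounds in Sections 3.1 and 3.2, and the lower bounds in Sections 3.3 and 3.4.

### 3.1 Estimators in one dimension

Let $d=1$. We build estimators from pairwise comparisons, following the idea of Birgé (1983).

**Lemma 1** *Let $W(u,v)=-W(v,u)$ be a polynomial in $u,v$ and the data, of bounded degree in $(u,v)$, and let $\delta>0$. Suppose that for all true parameters and all $H\in[\delta,2]$ there is $s>0$ such that*
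$$EW(a,v)\ge s,\qquad \operatorname{Var}W(a,v)\lesssim s^2(\delta/H)^4\qquad(H\le|v-a|\le2H).$$
*Then some estimator has $E(\hat a-a)^2\lesssim\delta^2$.*

*Proof.* Let $R(u)=\sup\{|v-u|:v\in[-1,1],\ W(u,v)\le0\}$. Choose $\hat a\in[-1,1]$ with $R(\hat a)\le\inf_{[-1,1]}R+\delta$. The choice can be made measurable because $R$ is semialgebraic. One of $W(a,\hat a)$ and $W(\hat a,a)$ is nonpositive, so $|\hat a-a|\le R(a)+\delta$.

On an interval, a polynomial of degree $p$ is bounded by $C_p$ times its largest absolute value at $p+1$ equally spaced points. Apply this to $W(a,\cdot)-EW(a,\cdot)$. By Chebyshev's inequality, the probability that $W(a,v)\le0$ somewhere in $H\le|v-a|\le2H$ is $O((\delta/H)^4)$. Summing over $H=2^j\delta$ gives $ER(a)^2\lesssim\delta^2+\sum_HH^2(\delta/H)^4\lesssim\delta^2$. ∎

The next proof uses moment determinants, as in Lindsay (1989), and the classical bound on an atom by the Christoffel function (Akhiezer, 1965).

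**Lemma 2** *If $c_0>1/2$ and $m\ge K$, some estimator has $E(\hat a-a)^2\lesssim T^{-1/(K^2+K-1)}$.*

*Proof.* For a mixing measure $\mu$, let $J_r(u)$ be the Gram determinant of $(\theta-u),\dots,(\theta-u)^r$ in $L^2(\mu)$. Let
$$\Lambda_r(u)=\min\Big\{\int V^2d\mu:\ \deg V\le r,\ V(u)=1\Big\}\le1 .$$
The product $\Lambda_r(u)J_r(u)$ is the Gram determinant of $1,\theta,\dots,\theta^r$, so it does not depend on $u$.

First let $\mu$ have at most $K$ atoms anywhere on the line, with $\mu(\{0\})\ge c_0$. Then $\Lambda_r(0)\ge c_0$, and
$$J_r(0)\le\Lambda_r(1)J_r(1)/c_0,\qquad J_K(0)=0.\tag{1}$$
We claim that for some $\epsilon=\epsilon(K,c_0)>0$ and all $1\le r<K$,
$$J_{r+1}(1)<\epsilon J_r(1)\quad\Longrightarrow\quad\Lambda_r(1)\le1/2.\tag{2}$$

Write $x=\theta-1$. The hypothesis gives a real monic polynomial $Q$ of degree $r$ with $\int x^2Q(x)^2d\mu<\epsilon$. Fix $\sigma\in(0,1/2]$ with $(1+\sigma)^{2K}(1-c_0)<1/2$. One of the annuli $\sigma^{2j+2}<|z|<\sigma^{2j}$, $0\le j\le r$, contains no root of $Q$. Put $\ell=\sigma^{2j+1}$, and let $V(x)=\prod(1-x/z)$, where $z$ runs over the roots with $|z|\ge\ell/\sigma$. This polynomial is real, and the other roots have $|z|\le\ell/2$.

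The set $|x|\le\ell$ has mass at most $1-c_0$, and on it $|V|\le(1+\sigma)^r$. Outside it, $|xQ(x)|\ge(\ell/2)^{r+1}|V(x)|$. Hence
$$\Lambda_r(1)\le(1+\sigma)^{2K}(1-c_0)+(2/\sigma^{2r+1})^{2r+2}\epsilon,$$
which proves (2) for small $\epsilon$.

Put $\gamma=1-1/(2c_0)$ and $\Gamma=2/(\gamma\epsilon)$. By (1), $J_r(1)-J_r(0)\ge\gamma J_r(1)$ under the hypothesis of (2), and $J_r(1)-J_r(0)\ge-J_r(1)$ always. Whether or not the hypothesis holds, it follows that
$$J_r(1)-J_r(0)\ge\gamma\big(J_r(1)-\Gamma J_{r+1}(1)\big)\qquad(r<K).$$
Telescoping and using $J_K(0)=0$, we obtain
$$\sum_{r=1}^K\Gamma^r\big(J_r(1)-J_r(0)\big)\ge\gamma\Gamma J_1(1)\ge\gamma\Gamma c_0.\tag{3}$$

Let $\hat J_r(u)$ be the average over tasks of $\det\big(\mathrm{He}_{i+j}(X_{ti}-u)\big)_{i,j=1}^r$, where $X_{ti}$ is sample $i$ of task $t$. The rows are independent, so $\hat J_r(u)$ is unbiased for the average of $J_r(u)$. Define
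$$W(u,v)=\sum_{r=1}^K\Gamma^r(v-u)^{K(K+1)-r(r+1)}\big(\hat J_r(v)-\hat J_r(u)\big).$$
The exponents are even, so $W$ is antisymmetric. Since $J_r$ scales with power $r(r+1)$, (3) gives $EW(a,v)\gtrsim|v-a|^{K^2+K}$. Each task contributes $v-a$ times a variable of bounded variance, so $\operatorname{Var}W(a,v)\lesssim(v-a)^2/T$. Lemma 1 applies with $\delta^2=T^{-1/(K^2+K-1)}$. ∎

Applying Lemma 2 to each coordinate, or using the mean of $D_0$, proves the upper bound of Theorem 2. The sharp dependence on $m$ requires a different comparison.

**Lemma 3** *If $K=2$, $c_0>1/2$ and $m\ge2$, some estimator has $E(\hat a-a)^2\lesssim\rho$.*

*Proof.* Lemma 2 covers $m=2$, so let $m\ge3$. Put $h=(v-u)/2$, and let $x_j$ be the moments of $\mu$ about $(u+v)/2$. Define
$$F=x_1x_2^2-x_1^2x_3+h^2(x_3-3x_1x_2+x_1^3)-h^4x_1 .$$
In terms of $x=x_1$, the variance $\beta$ and the third central moment $\kappa$,
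$$F=(h^2-x^2)\kappa+x\beta^2-x^3\beta-h^2x^3-h^4x .$$

Let $u=a$ and $\mu=c\delta_a+(1-c)\delta_b$, and put $y=x+h$. Then $y=(1-c)(b-a)$, $\beta=c(1-c)(b-a)^2$ and $\kappa=c(1-c)(2c-1)(b-a)^3$. Therefore
$$y\kappa=\beta^2-\beta y^2,\tag{4}$$
and $g:=\beta-y^2\ge(2-1/c_0)\beta$. Substituting $h^2-x^2=(h-x)y$ and (4) gives
$$\begin{aligned}F/h&=\beta^2+\beta(x^2-hx-h^2)-hx^3-h^3x\\&=g^2+g(3x^2+3hx+h^2)+2x^2(y^2+h^2).\end{aligned}$$
The middle term is nonnegative, and the last is at least $x^4$. Also $h^2\le2x^2+2y^2\le2x_2$. Thus
$$hF\gtrsim h^2(\beta^2+x^4)\gtrsim h^2(x_2+h^2)^2.\tag{5}$$

Take three disjoint blocks of $\lfloor m/3\rfloor$ samples from each task. Let $\xi_j,\xi_j',\xi_j''$ be the block averages of $\mathrm{He}_j(X-(u+v)/2)$, and put
$$\hat F=\xi_1\xi_2'\xi_2''-\xi_1\xi_1'\xi_3''+h^2(\xi_3-3\xi_1\xi_2'+\xi_1\xi_1'\xi_1'')-h^4\xi_1 .$$
This is unbiased for $F$. Let $W(u,v)$ be the average of $h\hat F$ over tasks, which is antisymmetric.

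For $H\le|v-a|\le2H$, task $t$ has $x_2+h^2\asymp\omega_t$, where $\omega_t=\int(\theta-a)^2d\mu_t+H^2$. Every block average has variance $O(1/m)$. Its mean is $O(\sqrt{\omega_t})$, because the atoms are bounded. The terms of $\hat F$ containing $h$ have variance $O(h^4/m)$. Consequently
$$\operatorname{Var}\hat F\lesssim\omega_t^2/m+\omega_t/m^2+1/m^3\lesssim\omega_t^2/m+1/m^3.$$
Let $\Omega\ge H^4$ be the average of $\omega_t^2$. By (5) we may take $s\asymp H^2\Omega$, and then
$$\frac{\operatorname{Var}W(a,v)}{s^2}\lesssim\frac1{NH^2\Omega}+\frac1{m^2NH^2\Omega^2}\le\frac1{NH^6}+\frac1{m^2NH^{10}}.$$
Lemma 1 applies with $\delta^2=\rho$. ∎

### 3.2 The upper bound of Theorem 1

Put $r_*=\min\{1/n,\rho\}$. By Lemma 3, or from $D_0$, the projection of $a$ on any fixed unit vector can be estimated with mean squared error $O(r_*)$.

The better of $0$ and the mean of $D_0$ has error $O(\min\{1,d/n\})$. This suffices when $N<\max\{d,18\}$, since then $\eta\gtrsim1$. For larger $N$ it remains to attain $O(\eta+r_*)$. As in Doss et al. (2023), we begin with a spectral projection. Its rank here is not bounded, and a further step handles this.

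**Splitting the data.** We form three parts. If $m\ge6$, give each part $\lfloor m/3\rfloor$ samples of every task. If $m<6$, keep two samples per task and arrange the tasks in triples, discarding at most two tasks. Deal each triple to the three parts by an independent uniform permutation. Given the dealing, the parts are independent instances of the model, with sizes comparable to $m$ and $T$.

Put
$$y_t=(1-c_t)(b_t-a),\qquad M_t=(1-c_t)(b_t-a)(b_t-a)^\top .$$
The covariance of $\mu_t$ is $\Sigma_t=c_tM_t$, so
$$y_ty_t^\top\preceq M_t\preceq\Sigma_t/c_0.\tag{6}$$
Bars denote averages over the retained tasks.

Let $S(X,X')=(X-X')(X-X')^\top/2-I$. For $i=1,2$, let $\hat\Sigma_i$ be its average over all within-task pairs in part $i$. Put $\mathcal E_i=\|\hat\Sigma_i-\bar\Sigma\|_{\rm op}$.

We use the standard covariance bound, obtained from Bernstein's inequality and a net (Vershynin, 2018, Section 4.6). For $q$ independent vectors $Z_j\in\mathbb R^d$ of bounded sub-Gaussian norm, with probability at least $1-2e^{-z}$,
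$$\Big\|\frac1q\sum_j(Z_jZ_j^\top-EZ_jZ_j^\top)\Big\|_{\rm op}\lesssim\sqrt{\frac{d+z}q}+\frac{d+z}q .$$
Each $\hat\Sigma_i$ is an average of unbiased statistics based on $q\asymp N$ disjoint pairs. Minkowski's inequality therefore gives $(E\mathcal E_i^d)^{1/d}\lesssim\sqrt{d/N}$. If $\zeta$ is a large constant times $\eta$, then
$$E\mathcal E_i\le\zeta,\qquad \Pr(\mathcal E_i>\zeta/4)\le2^{-d}.\tag{7}$$

**The estimator.** Let $U$ be the span of the eigenvectors of $\hat\Sigma_1$ with eigenvalue at least $\zeta$. Let $P$ be its projector and $k$ its dimension. Check whether
$$P\hat\Sigma_2P\succeq P\hat\Sigma_1P/2.\tag{8}$$
If (8) fails, estimate all $d$ coordinates from part 3 and $D_0$. Failure requires $\mathcal E_1+\mathcal E_2>\zeta/2$, so this case contributes $O(2^{-d}d\,r_*)=O(r_*)$.

If (8) holds, we estimate three orthogonal pieces of $a$. Only the first is present when $k=0$.

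*The piece in $U^\perp$.* Use the projected mean of part 1. That mean estimates $a+\bar y$ with mean squared error $O(d/N)$. By (6) and Jensen's inequality, $\bar y\bar y^\top\preceq\bar\Sigma/c_0$. Hence $|(I-P)\bar y|^2\le(\zeta+\mathcal E_1)/c_0$, and the contribution is $O(\zeta)$.

*The piece along $e$,* a top unit eigenvector of $P\hat\Sigma_2P$. Use part 3 and $D_0$. The contribution is $O(r_*)$.

*The piece in $U\cap e^\perp$,* with projector $P'$. Define $A(S)=\operatorname{tr}(PSP)P-PSP$. Let $\Psi(u)$ be the average, over within-task pairs of part 2, of
$$A(S(X,X'))\big((X+X')/2-u\big).$$
Then $\Psi(u)=\Psi(a)-A(\hat\Sigma_2)(u-a)$. Put $\hat\tau=\operatorname{tr}(P\hat\Sigma_1)\ge k\zeta$. The matrix $A(\hat\Sigma_2)$ commutes with $P'$. By (8), its eigenvalues on $U\cap e^\perp$ are at least $\operatorname{tr}(P\hat\Sigma_2)/2\ge\hat\tau/4$. We use the solution $\tilde u\in U\cap e^\perp$ of $P'\Psi(\tilde u)=0$, which satisfies
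$$|\tilde u-P'a|\le4|\Psi(a)|/\hat\tau.\tag{9}$$

To bound $\Psi(a)$, condition on the dealing and on part 1. With $Y=P(X-a)$ and $Y'=P(X'-a)$, expansion shows that the summand of $\Psi(a)$ equals
$$\tfrac12\big[A(YY^\top-I)Y'+A(Y'Y'^\top-I)Y\big].$$
Its mean is $A(M_t)y_t$. This is zero because $M_t$ has rank at most one and $y_t$ lies in its range.

The vector $Y$ is a standard Gaussian vector in $U$ plus an independent bounded vector. Gaussian moment bounds and (6) give
$$E|A(M_t)Y|^2+E|A(YY^\top-I)y_t|^2\lesssim k\operatorname{tr}(P\Sigma_t),\qquad E|A(YY^\top-I)Y'|^2\lesssim k^2 .$$
By the variance formula for U-statistics (Hoeffding, 1948),
$$E|\Psi(a)|^2\lesssim\frac{k\operatorname{tr}(P\bar\Sigma)}N+\frac{k^2}{mN}.$$
Finally, $\operatorname{tr}(P\bar\Sigma)\le\hat\tau+k\mathcal E_1$. By (7) and (9), this piece contributes at most a constant times
$$E\,\frac{1+\mathcal E_1/\zeta}{N\zeta}+\frac1{mN\zeta^2}\lesssim\zeta,$$
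because $\zeta^2\gtrsim1/N$ and $\zeta^3\gtrsim1/(mN)$. This proves the upper bound. ∎

### 3.3 The lower bound of Theorem 1

We draw the $\mu_t$ independently from a prior $\pi$. Let $P_\pi$ be the resulting law of one task, and put $x_i=\int\theta^{\otimes i}d\mu$. A sequence $\mathbf i=(i_1,\dots,i_j)$ of positive integers has *degree* $j$ and *weight* $w=\sum_li_l$. For two priors, define
$$\Delta_{\mathbf i}=(E_\pi-E_{\pi'})\,x_{i_1}\otimes\cdots\otimes x_{i_j}.$$
The following is a grouped version of the moment comparison in Wu and Yang (2020). Tensor norms are Euclidean.

**Lemma 4** *Suppose that the atoms are bounded, $E_{\pi'}x_1=0$ and $mE_{\pi'}\int|\theta|^2d\mu\le C$. If $m^j\|\Delta_{\mathbf i}\|^2\le C^wB$ whenever $j\le m$, then $\mathrm{KL}(P_\pi\|P_{\pi'})\le C'B$, where $C'$ depends only on $C$.*

*Proof.* Let $f_\pi$ be the density of $P_\pi$ relative to $\mathcal N(0,I)^{\otimes m}$. Jensen's inequality gives $f_{\pi'}\ge e^{-C/2}$. For fixed measures $\mu,\mu'$, the inner product of the corresponding densities is $(\iint e^{\theta\cdot\theta'}d\mu\,d\mu')^m$. Expanding the exponential yields
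$$\mathrm{KL}\le\chi^2\le e^{C/2}\|f_\pi-f_{\pi'}\|^2=e^{C/2}\sum_{j=1}^m\binom mj\sum_{\mathbf i}\frac{\|\Delta_{\mathbf i}\|^2}{i_1!\cdots i_j!}\le e^{C/2}\exp(e^C)B.\qquad∎$$

We use two standard reductions (Tsybakov, 2009, Chapter 2).

- *Le Cam.* Suppose that priors for two targets at distance of order $h$ have divergence $O(B)$ per task. If $nh^2+TB\lesssim1$, then the minimax error is $\gtrsim h^2$.
- *Fano.* Let $d$ exceed an absolute constant $d_0$. Suppose that each target with $|a|=h$ has a prior with divergence $O(B)$ per task from one reference law. If $nh^2+TB$ is at most a small constant times $d$, then the minimax error is $\gtrsim h^2$.

Let $\mu(a,\alpha,\lambda)$ be the law of $a+s(\alpha-a)$, where $s=1+\lambda$ with probability $1/(1+\lambda)$ and $s=0$ otherwise. It has mean $\alpha$ and covariance $\lambda(\alpha-a)(\alpha-a)^\top$. Put $\lambda_0=2c_0/(1-c_0)$. The mass at $a$ is at least $c_0$ whenever $\lambda\ge\lambda_0/2$.

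Table 1 lists our four constructions. In each, $h^2$ is a small constant times the stated bound, which also keeps the atoms in the unit ball.

Table 1: Lower bounds and the tasks that produce them

| case | bound | target | task mean $\alpha$ |
|---|---|---|---|
| L1 | $\min\{1/n,N^{-1/3}\}$ | $\pm h$ on one axis | $0$ |
| L2 | $\min\{1/n,(m^2N)^{-1/5}\}$ | $\pm h$ on one axis | $\pm5h$ at random |
| L3 | $\min\{1,d/n,\sqrt{d/N}\}$ | any direction | $0$ |
| L4 | $\min\{d/n,(mN)^{-1/3}\}$ | any direction | uniform on a sphere |

**(L1)** The measure $\mu(-h,0,\lambda_0)$ and its reflection share their first two moments. Lemma 4, applied to single samples, gives total divergence $O(Nh^6)$, and Le Cam's reduction applies. If $c_0\le1/2$, the measure $(\delta_{-h}+\delta_h)/2$ is admissible for both targets, which gives the bound $1/n$.

**(L2)** We may assume $m^3\le N$, since otherwise L1 is stronger. Then $z=mh^2\in[h^2,1]$. Let $a=-h$, and let $\alpha=\pm5h$ with equal probabilities. Put $\beta_0=C_1h^2$ and $\nu=\beta_0^2/2+12\beta_0h^2$. Give the task the variance $\beta=\beta_0$ if $\alpha=-5h$. If $\alpha=5h$, take $\beta=\beta_0\pm\sqrt\nu$ with equal probabilities.

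For $C_1\ge48$ we have $\beta_0/8\le\beta\le2\beta_0$. Thus $\lambda=\beta/(\alpha-a)^2$ is bounded, and it is at least $\lambda_0/2$ for large $C_1$. By (4),
$$2E\kappa=\frac{\beta_0^2+\nu}{6h}-6\beta_0h-\frac{\beta_0^2}{4h}+4\beta_0h=0 .$$
Also $\alpha$ is symmetric and $E[\beta|\alpha]=\beta_0$, so $Ex_3=0$.

Let $\pi'$ be the reflection of this prior. Then $\Delta_{\mathbf i}=0$ when $w$ is even, and when $\mathbf i=(3)$. It also vanishes when $w-j\le1$, because the two priors share the law of $\alpha$ and the constant $E[x_2|\alpha]$.

Three cases remain: $w-j=2$ with $j\ge3$; $w-j=3$ with $j\ge2$; and $w-j\ge4$. In each of them
$$m^jh^{2w}=z^jh^{2(w-j)}\le z^3h^4=m^3h^{10}.$$
All atoms are $O(h)$, so Lemma 4 gives $B=m^3h^{10}$. Since $TB=m^2Nh^{10}$, Le Cam's reduction applies.

L1 and L2 establish the second term of Theorem 1. For $d\le d_0$ it dominates the first term up to a constant, so from now on let $d>d_0$.

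**(L3)** Compare $\mu(a,0,\lambda_0)$ with $\delta_0$. The means agree, so Lemma 4 for single samples gives total divergence $O(Nh^4)$. Fano's reduction applies.

**(L4)** We may assume $d\le(N/m^2)^{1/3}$, since otherwise L3 is stronger. Write $a=he$ with $|e|=1$. Let $\alpha$ be uniform on the sphere of radius $L$, and write $\alpha=\alpha_1e+\alpha_\perp$ with $\alpha_\perp\perp e$. Choose $L$ so that $E|\alpha_1|=h$. Then $L^2\asymp dh^2$, and our choice of $h$ gives $mL^2\le1$.

The prior $\pi$ uses $\mu(a,\alpha,\lambda)$ with
$$\lambda=\lambda_0(1+\sigma/2),\qquad\sigma=\operatorname{sign}\alpha_1 .$$
The reference $\pi'$ uses $\mu(0,\alpha,\lambda)$ with an independent fair sign $\sigma$. It does not depend on $a$.

Under $\pi$ we have $E\lambda=\lambda_0$, $E\lambda\alpha=\lambda_0a/2$ and $E\lambda\alpha\alpha^\top=\lambda_0L^2I/d$. Hence
$$E\lambda(\alpha-a)(\alpha-a)^\top=\lambda_0L^2I/d,$$
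as under $\pi'$. The laws of $\alpha$ also agree. Thus $\Delta_{\mathbf i}=0$ if $w=j$ or $w\le2$.

For $w\ge3$ we claim that
$$\|\Delta_{\mathbf i}\|^2\le C^wL^{2w}/d^2.\tag{10}$$
Each of the two expectations in $\Delta_{\mathbf i}$ has the form $E\,\theta_1^{\otimes i_1}\otimes\cdots\otimes\theta_j^{\otimes i_j}$, with conditionally independent draws $\theta_l$ from $\mu$. The component of $\theta_l$ in $e^\perp$ is $s_l\alpha_\perp$, and $|\theta_l\cdot e|\lesssim|\alpha_1|+h$. Split each of the $w$ tensor slots along $e$ and $e^\perp$. The $2^w$ orthogonal pieces are of three kinds.

- With no slot along $e$, the two expectations cancel, because $(\lambda,\alpha_\perp)$ has the same law under both priors.
- With at least two such slots, either expectation has norm at most $C^wL^{w-2}E(|\alpha_1|+h)^2\lesssim C^wL^w/d$.
- With exactly one, introduce an independent copy $\alpha'$. Either expectation has squared norm at most
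$$C^wL^{2w-6}\,E\big[(|\alpha_1|+h)(|\alpha_1'|+h)(\alpha_\perp\cdot\alpha_\perp')^2\big]\le C^wL^{2w-6}\,\frac{4h^2L^4}{d-1}.$$

This proves (10). For $w\ge3$ and $w>j$ we have $m^jL^{2w}\le m^2L^6$. Lemma 4 therefore gives $B=m^2L^6/d^2\asymp m^2dh^6$. Since $TB\asymp d\,mNh^6$, Fano's reduction applies. This completes the proof of Theorem 1. ∎

### 3.4 The lower bounds of Theorem 2

It suffices to work on one axis. Let $\mathcal M(a)$ be the set of probability measures on $\mathbb R$ with at most $K$ atoms and mass at least $c_0$ at $a$. We obtain priors by duality with polynomials, an idea familiar from Lepski et al. (1999).

**Lemma 5** *Consider the monomials in $x_1,x_2,\dots$ that have either (i) weight at most $w_0=K^2+K-2$, or (ii) degree at most $K-1$ and weight at most an arbitrary fixed $w_0$. In each case there are finitely supported priors on $\mathcal M(0)$ and $\mathcal M(1)$ under which these monomials have equal expectations.*

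*Proof.* Otherwise the two convex hulls of the vectors of monomials are disjoint. Disjoint convex sets in finite dimension can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). So some affine combination $F$ of the monomials is nonnegative on $\mathcal M(1)$, nonpositive on $\mathcal M(0)$, and not identically zero on their union.

Substitute $x_i=\sum_{l=1}^Kc_lb_l^i$ into the part of $F$ of weight $w$, and call the resulting polynomial $\Phi_w(c,b)$. It is symmetric in the pairs $(c_l,b_l)$. Take the largest $w$ with $\Phi=\Phi_w\ne0$.

Let $c$ lie in the open simplex with $c_K>c_0$, and let $b'\in\mathbb R^{K-1}$. At the atoms $(Lb',a)$, as $L\to\infty$,
$$F=L^w\Phi(c,b',0)+L^{w-1}\big[a\,\partial_{b_K}\Phi+\Phi_{w-1}\big](c,b',0)+O(L^{w-2}).$$
The signs of $F$ for $a=0$ and $a=1$ force
$$\Phi(c,b',0)=0,\qquad\partial_{b_K}\Phi(c,b',0)\ge0.\tag{11}$$
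The first expression does not involve $c_K$. The second is $c_K$ times a polynomial that does not involve $c_K$. Hence, if either vanishes for all these $c$, it vanishes for all real $c$.

In particular, the part of weight $w$ vanishes on all signed measures with $K-1$ atoms. So $\Phi$ is divisible by every $c_l$ and every $b_l$. In case (ii) this contradicts the bound on the degree.

In case (i), suppose $c_l+c_{l'}\ne0$ and merge these two atoms at their weighted mean. Each moment changes by $O((b_l-b_{l'})^2)$, and $K-1$ atoms remain. Thus $(b_l-b_{l'})^2$ also divides $\Phi$, and
$$\Phi=\prod_lb_l\prod_{l<l'}(b_l-b_{l'})^2\ Q(c,b),\qquad\deg_bQ=w-K^2\le K-2 .$$
It follows that
$$\partial_{b_K}\Phi(c,b',0)=\prod_{l<K}b_l^3\prod_{l<l'<K}(b_l-b_{l'})^2\ Q(c,b',0).$$
By (11), $b_1\cdots b_{K-1}Q(c,b',0)\ge0$ for all real $b'$. This expression cannot change sign across $b_l=0$, so $b_1\cdots b_{K-1}$ divides $Q(c,b',0)$. The degree bound then gives $Q(c,b',0)=0$, for all $c$ by the remark after (11). Hence $b_K$ divides $Q$, and by symmetry so does every $b_l$. The degree bound gives $Q=0$, a contradiction. ∎

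Scale these priors by a small $h$, and translate them so that their common value of $Ex_1$ is zero. The span of the matched monomials and the constants is invariant under both operations. The two targets are now at distance $h$, and all atoms are $O(h)$.

In case (i), Lemma 4 holds with $B=h^{2(K^2+K-1)}$. If $m<K$, case (ii) gives $B=h^{2(w_0+1)}$ for any fixed $w_0$. Le Cam's reduction proves both lower bounds of Theorem 2. ∎

## 4 Discussion

We have found the minimax generalization error of Gaussian relevant subtask learning with two components per task. The number of tasks changes its order. In fixed dimension and with a relevant majority, the rate $\rho$ is unaffected by dividing the data exactly when $m\gtrsim N^{1/3}$. In the criterion for improving on single-task learning, a sample from a task smaller than the task-of-interest counts only $(m/n)^2$. In growing dimension the supplementary tasks can improve the order of the error even when the relevant samples are a minority, because only one direction remains ambiguous.

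Our results hold up to constants, for known covariance and equal task sizes. The estimators are based on moments, and we make no claim that maximum likelihood attains these rates. For $K\ge3$, the dependence on growing $m$ and $d$ remains open.

## References

Akhiezer, N. I. (1965). *The classical moment problem*. Oliver & Boyd.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete, 65*, 181–237.

Doss, N., Wu, Y., Yang, P., & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics, 51*, 62–95.

Heinrich, P., & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics, 46*, 2844–2870.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*, 293–325.

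Kaski, S., & Peltonen, J. (2007). Learning from relevant tasks only. *ECML* (pp. 608–615).

Kotekal, S., & Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields, 113*, 221–253.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics, 17*, 722–740.

Neyman, J., & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica, 16*, 1–32.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Tian, Y., Weng, H., Xia, L., & Feng, Y. (2022). Robust unsupervised multi-task and transfer learning on Gaussian mixture models. arXiv:2209.15224.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

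Vandermeulen, R. A., & Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics, 47*, 2704–2733.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics, 48*, 1981–2007.

Yamazaki, K., & Kaski, S. (n.d.). On asymptotic generalization error of asymmetric multitask learning.
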